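# Complexity of Rate Optimization with Side Information: A Classification by Support Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wyner-Ziv rate-distortion function and the Gelfand-Pinsker capacity-cost function are values of convex programs with exponentially many variables. We study how the cost of computing them depends on the support graph, which joins each observation of the encoder to the decoder observations compatible with it. Let $N$ be the length of the rational input and $\epsilon$ the additive error. We give algorithms for arbitrary finite alphabets, distortions and costs. Their running time is polynomial in $N$ and $\log(1/\epsilon)$ if cycles have bounded length, polynomial in $N$ and $1/\epsilon$ if the treewidth is bounded, and polynomial in $N$ for each fixed $\epsilon$ if a fixed minor is excluded. We prove matching converses for each of the two problems. If $\mathrm{P}\ne\mathrm{NP}$, all three conditions are necessary on minor-closed classes of graphs. If $\mathrm{FPT}\ne\mathrm{W}[1]$, the first two are necessary on every recursively enumerable class closed under subgraphs. The algorithms also cover lossy function computing and two-sided state information, and they return test channels that satisfy the distortion or cost constraint without slack.

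## I. Introduction

The capacity of a discrete memoryless channel and the rate-distortion function of a discrete memoryless source can be computed in time polynomial in the alphabet sizes. Side information changes this. The limits found by Wyner and Ziv [2] and by Gelfand and Pinsker [3] involve an auxiliary random variable. They become convex programs when this variable ranges over all Shannon strategies, that is, all maps from the side information to a reconstruction or a channel input. The number of strategies is exponential.

Yuan, Guo, Huang and Jin [1] wrote these limits, and several others, as a single optimization problem. They also showed that structure can lower the exponent. If the two sides have a Gács-Körner-Witsenhausen common part, a strategy needs to be specified on only one connected component of the support graph. This gives nothing for a connected graph, even one as simple as a cycle.

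In this work we ask which properties of the support graph remove the exponential cost. The answer depends on the required accuracy, and it is the same for source coding and channel coding.

### A. Previous Methods

The Blahut-Arimoto algorithm [4] was extended to side information in [5], [6]. Geometric programming duals were developed in [7], [8]. An alternating algorithm for conditional graph entropy, with a dual optimality test, was given in [9]. These methods enumerate strategies, reconstruction functions or independent sets. The algorithm of [1] needs $O(\epsilon^{-1}\log|\mathcal U|)$ iterations, where $\mathcal U$ is the set of strategies. Its deflation step discards unlikely strategies, but it starts from all of $\mathcal U$. For binary-output channels, a sufficient set of strategies is constructed directly in [10].

Bruno and Vaccaro [11] proved NP-hardness for the information bottleneck, the privacy funnel and Wyner's common information. Some hardness is also to be expected for the problem of [1], since it contains graph entropy. We know of no earlier classification by support graphs.

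Our proofs borrow the following ideas.

- Exponentially large programs can be solved by the ellipsoid method with a separation routine [12]. This was combined with treewidth for optimal transport in [13].
- Polynomial programs of bounded treewidth can be approximated by discretization, while exact or high-accuracy solution is hard on very sparse graphs [14], [15].
- Grid minors yield dichotomies for constraint satisfaction [16]. Our encodings of cliques adapt grid tiling [17] and the reduction to $k$-SUM [18].
- Our approximation scheme follows Baker's method [19], [20], with an orientation argument like that of [21].
- Our hard distortion measures are restrictions of the logarithmic loss studied in [22].

### B. Our Contributions

1) We give three algorithms for the unified problem in product form (Theorem 1). No alphabet size is assumed to be bounded.

2) We prove that their graph conditions are necessary, both for the classical Wyner-Ziv problem and for the Gelfand-Pinsker problem with input costs. The distortion or cost is part of the input. For a minor-closed class of support graphs, and assuming $\mathrm P\neq\mathrm{NP}$, the classification is as follows (Theorem 3).

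| Running time | Achievable if and only if the class omits |
|---|---|
| polynomial in $N$ and $\log(1/\epsilon)$ | some cycle |
| polynomial in $N$ and $1/\epsilon$ | some planar graph |
| polynomial in $N$ for each fixed $\epsilon$ | some graph |

3) Assuming $\mathrm{FPT}\ne\mathrm W[1]$, we extend the first two rows to all recursively enumerable classes closed under subgraphs (Theorem 2). Assuming the exponential time hypothesis, the exponent of our treewidth algorithm is optimal up to a constant factor (Corollary 1).

### Notations

Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. The edge set of a graph $G$ is $E(G)$, and $\partial i$ is the neighborhood of a vertex $i$. The *circumference* of $G$ is the length of a longest cycle, or $0$ for a forest. A *block* is a maximal 2-connected subgraph or a bridge. A *minor* is obtained from a subgraph by contracting edges. The all-ones vector is $\mathbf 1$. Running times count bit operations.

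## II. The Rate Optimization Problem on a Support Graph

Let $G$ be a bipartite graph with sides $\mathcal V$ and $\mathcal W$, and let $n=|\mathcal V|+|\mathcal W|$. An *instance on $G$* consists of:

- a positive distribution $p$ on $\mathcal V$;
- a finite label set $\mathcal A_i$ for each vertex $i$;
- a distribution $P(\cdot|v,a)$ on $\partial v$ for each $v\in\mathcal V$ and $a\in\mathcal A_v$;
- a loss table $c_{vw}:\mathcal A_v\times\mathcal A_w\to[0,\infty]$ for each edge $vw$.

A *strategy* is an element $u$ of $\mathcal U=\prod_i\mathcal A_i$. Its loss at $v$ is
$$\tilde l(v,u)=\sum_{w\in\partial v}c_{vw}(u_v,u_w).$$
Let $(V,U,W)$ have law $p(v)p(u|v)P(w|v,u_v)$. The *rate-loss function* is
$$T(L)=\min_{p(u|v):\ \mathbb E\tilde l(V,U)\le L}\ I(U;V)-I(U;W).\tag{1}$$
This is the problem of [1], with $\mathcal U$ given as a product and with infinite losses expressing the support constraint.

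We assume $L_{min}\le L<\infty$, where $L_{min}=\sum_vp(v)\min_u\tilde l(v,u)$. On this range $|T|\le\log n$, and $T$ is convex and non-increasing [1, Lemma 5]. All finite data are rational. We write $N$ for the bit length of the instance together with $L$.

To *$\epsilon$-solve* the instance is to output a feasible rational $p(u|v)$, listed on its support, whose objective is at most $T(L)+\epsilon$. To *$\epsilon$-evaluate* it is to output a number within $\epsilon$ of $T(L)$. Our algorithms solve, and our lower bounds apply even to evaluation.

A *scheme* is a finite random variable $Z$, jointly distributed with $V\sim p$, together with a strategy $U=u(Z)$. Given $(Z,V)$, the variable $W$ has law $P(\cdot|V,U_V)$. Put
$$\mathcal O(Z)=I(Z;V)-I(Z;W)=H(V)-H(W)-H(V|Z)+H(W|Z).$$
We use two standard facts.

**(F1)** We have $\mathcal O(U)\le\mathcal O(Z)$, because $I(Z;W|U)\le I(Z;V|U)$. So every scheme yields a test channel in (1) with the same loss and no larger objective.

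**(F2)** If two laws of $(Z,V,W)$ are within total variation $t\le1/2$, their values of $\mathcal O$ differ by $O(t\log(n/t))$. This bound does not depend on the alphabet of $Z$ [23].

### A. Rate-Distortion Problems

Suppose the encoder sees $S_1$, the decoder sees $S_2$, and $f(S_1,S_2)$ is to be reproduced in $\hat{\mathcal Z}$ under a finite distortion measure $d$. Take $V=S_1$ and $W=S_2$, and let $G$ be the support of their joint law. Let $\mathcal A_v$ be a singleton, $\mathcal A_w=\hat{\mathcal Z}$ and $c_{vw}(\hat z)=p(w|v)d(f(v,w),\hat z)$. Then $R(D)=T(D)$ [1, Lemma 1]. The *Wyner-Ziv problem* is the case $f(v,w)=v$.

### B. Capacity-Cost Problems

Consider a channel with input $X$, output $Y$, encoder state $S_1$, decoder state $S_2$ and finite cost $b$. Take $V=S_1$ and $W=(Y,S_2)$. Join $v$ to $w$ if $P(w|v,x)>0$ for some input $x$. Let $\mathcal A_v=\mathcal X$, let $\mathcal A_w$ be a singleton, and put $c_{vw}(x)=P(w|v,x)b(x,s_1,s_2)$. Then $C(B)=-T(B)$ [1, Lemma 2]. The *Gelfand-Pinsker problem* is the case of constant $S_2$.

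### C. Causal Side Information and Conditional Graph Entropy

For causal decoder information [1, Lemma 3], keep the losses of Section II-A. Add a vertex $*$ to $\mathcal W$, join it to all of $\mathcal V$ with zero loss, and put $P(*|v)=1$. This raises the treewidth by at most one.

For the conditional graph entropy [24] of a graph on $\mathcal V$, start from the support of $(V,W)$ with zero losses. For each edge $vv'$ of the given graph, add to $\mathcal W$ a vertex of probability zero joined to $v$ and $v'$. Its label selects one of them, and the other incurs infinite loss. Under any strategy, the vertices with finite loss form an independent set, and every independent set lies in one of these sets. So $T(0)$ is the conditional graph entropy.

## III. Classification of Support Graphs

**Theorem 1.** *Let $0<\epsilon<1/2$. An instance on $G$ can be $\epsilon$-solved deterministically in time*

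i) *$(N+\log(1/\epsilon))^{O_h(1)}$, if $G$ has circumference at most $h$;*

ii) *$(N/\epsilon)^{O(k)}$, if $G$ has treewidth at most $k$;*

iii) *$(N/\epsilon)^{O_{\mathsf H}(\epsilon^{-1}\log\epsilon^{-1})}$, if $G$ excludes the fixed graph $\mathsf H$ as a minor.*

In the next three statements, fix either the Wyner-Ziv problem or the Gelfand-Pinsker problem.

**Theorem 2.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. Let $\mathscr G$ be a recursively enumerable class of bipartite graphs with designated sides, closed under subgraphs. Instances with support graph in $\mathscr G$ can be $\epsilon$-evaluated*

i) *in time polynomial in $N$ and $\log(1/\epsilon)$ if and only if $\mathscr G$ has bounded circumference;*

ii) *in time polynomial in $N$ and $1/\epsilon$ if and only if $\mathscr G$ has bounded treewidth.*

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\mathscr M$ be a minor-closed class of graphs. Instances with support graph in $\mathscr M$ can be $\epsilon$-evaluated*

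i) *in time polynomial in $N$ and $\log(1/\epsilon)$ if and only if $\mathscr M$ omits some cycle;*

ii) *in time polynomial in $N$ and $1/\epsilon$ if and only if $\mathscr M$ omits some planar graph;*

iii) *in time polynomial in $N$ for every fixed $\epsilon>0$ if and only if $\mathscr M$ omits some graph.*

**Corollary 1.** *Under the exponential time hypothesis, there is no computable $f$ such that instances with planar support graphs of treewidth $k$ can be $\epsilon$-evaluated in time $f(k)(N/\epsilon)^{o(k)}$.*

Theorem 1 is proved in Section IV, and the other statements in Section V.

## IV. Algorithms

### A. Generating the Useful Strategies

Optimal test channels can be taken sparse [1, Lemma 7]. We therefore generate strategies one at a time. For a positive vector $z$ indexed by the vertices, define
$$\Phi(z,u)=\sum_{vw\in E(G)}p(v)P(w|v,u_v)\,z_v\log\frac{z_v}{z_w},\qquad \ell(z,u)=\sum_vp(v)z_v\tilde l(v,u).$$
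When $z_v=p(u|v)$ and $z_w=p(u|w)$, these are the contributions of $u$ to the objective and to the loss. For multipliers $\lambda\in\mathbb R^n$ and $s\ge0$, put
$$F(z,u)=\Phi(z,u)+s\,\ell(z,u)-\langle\lambda,z\rangle.\tag{2}$$
The function $F$ is a sum of vertex terms and edge terms, and it is homogeneous of degree one in $z$.

**Definition 1.** The input of the *pricing problem* is an instance with finite losses, rational $(\lambda,s)$, and an integer $K\ge\max(n,4)$ that bounds $s$, all $|\lambda_i|$ and all entries of the loss tables. The task is to do one of the following:

- return a strategy $u$ and a positive rational $z$ with $F(z,u)\le-K^{-3}$;
- assert correctly that $F\ge-1/K$ on $[1/K,K]^n\times\mathcal U$.

The following lemma is proved in Appendix A.

**Lemma 1.** *An instance on $G$ can be $\epsilon$-solved using calls to the pricing problem on $G$ with $K=(n/\epsilon)^{O(1)}$. The number and lengths of the calls are polynomial in $N$ and $\log(1/\epsilon)$. The remaining work is polynomial in these quantities and in the lengths of the answers.*

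*Remark 1.* Suppose every point of $[1/K,K]^n$ equals $c$ times a point of a set $\mathcal C$, with $0<c\le K$. Then it suffices to find $(z,u)$ with
$$F(z,u)\le\min_{\mathcal C\times\mathcal U}F+\frac1{4K^2}.\tag{3}$$
Indeed, evaluate $F(z,u)$ within $1/(4K^2)$. If the result is at most $-1/(2K^2)$, return $(z,u)$. Otherwise $F\ge-1/K^2$ on $\mathcal C\times\mathcal U$, and homogeneity gives the assertion.

### B. Bounded Treewidth

*Proof of Theorem 1 ii).* Take $\mathcal C=[1/K,K]^n$. The partial derivatives of $F$ on $\mathcal C$ are bounded by $K^{O(1)}$. To achieve (3), we may therefore restrict each $z_i$ to a grid of $K^{O(1)}$ points and round each term of $F$ to accuracy $K^{-O(1)}$.

Each vertex now has at most $NK^{O(1)}$ possible states $(z_i,u_i)$. A tree decomposition of width $k$ can be found in time $n^{O(k)}$ [25]. Dynamic programming over its bags minimizes the rounded function in time $(NK)^{O(k)}$. Lemma 1 completes the proof. ∎

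### C. Bounded Circumference

A grid is too large when $\epsilon$ is exponentially small. We instead use homogeneity to separate the blocks of $G$, and an algebraic tool inside each block. The tool is proved in Appendix B.

**Lemma 2.** *Fix $h$, and consider a graph with no path on more than $h$ vertices. Let each vertex $i$ carry a variable $t_i\in[0,1]$ and a label $u_i$ from a finite set. Let*
$$f(t,u)=\sum_if_i(t_i,u_i)+\sum_{\text{edges }ij}f_{ij}(t_i,u_i,t_j,u_j),$$
*where, for each choice of its labels, each term is a rational polynomial given by its full list of coefficients. A rational point within $2^{-b}$ of the minimum value can be found in time polynomial in the input length and $b$.*

*Proof of Theorem 1 i).* Make $G$ connected by adding bridges that carry no terms, and choose a root $o$. The *top* of a block is its vertex closest to $o$. Each vertex $j\ne o$ lies in exactly one block whose top is not $j$. Call that top $\pi(j)$, and put $t_j=\log(z_j/z_{\pi(j)})$. With $\rho=2\lceil\log_2K\rceil$, the set
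$$\mathcal C=\{z:\ z_o=1,\ |t_j|\le\rho\text{ for all }j\ne o\}$$
satisfies the condition of Remark 1.

Consider the terms of $F$ belonging to $i$ and to the blocks below $i$. Let $m_i(a)$ be their minimum, given $z_i=1$, $u_i=a$ and $|t_j|\le\rho$. Write $F_{vw}$ for the edge terms. By homogeneity,
$$m_i(a)=-\lambda_i+\sum_{B\text{ with top }i}\ \min\Big\{\sum_{vw\in E(B)}F_{vw}+\sum_{j\in B\setminus\{i\}}e^{t_j}m_j(u_j)\Big\}.\tag{4}$$
The inner minimum is over $(t_j,u_j)$ for $j\in B\setminus\{i\}$. The edge terms are evaluated at $z_i=1$ and $z_j=e^{t_j}$.

A 2-connected graph with a path of length $l$ has a cycle of length at least $\sqrt l$ [26]. So paths inside blocks have bounded length. The edge terms in (4) are rational combinations of $1$, $t_w$, $e^{t_v}$, $t_ve^{t_v}$ and $t_we^{t_v}$. A Taylor polynomial of degree $O(\rho+b')$ approximates $e^t$ within $2^{-b'}$ on $[-\rho,\rho]$. Hence Lemma 2 applies to each inner minimum once the $m_j$ are replaced by rational approximations.

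Work upward from the leaves. Solve each inner problem within $2^{-b}$, store the point found, and record its value within $2^{-b}$.

Suppose the values recorded for the vertices $j$ with $\pi(j)=i$ are within $e_0$ both of the true minima and of the true values of the stored points. Then the same holds at $i$ with error $ne^\rho e_0+2n2^{-b}$. The error at the root is thus at most $(2ne^\rho)^{n+1}2^{-b}$. So $b=O(n\log K)$ suffices, and all recorded values have $O(n\log K)$ bits.

Finally, the coordinates of points of $\mathcal C$ lie in $[e^{-n\rho},e^{n\rho}]$, where the derivatives of $F$ are at most $K^{O(n)}$. Rounding the best stored point to $O(n\log K)$ bits gives (3). Lemma 1 completes the proof. ∎

### D. Excluded Minors

Here we create a common part at a small cost in rate. Let $J$ be a function on $\mathcal V$. The *split instance* replaces $W$ by $W'=(W,J(V))$. Its graph has one copy $(w,j)$ of $w$ for each value $j$, and each edge $vw$ is moved, with its data, to the copy $(w,J(v))$. Let $T'$ be its rate-loss function.

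**Lemma 3.** *We have $T'(L)\le T(L)$. Every feasible solution of the split instance can be turned, in polynomial time, into a feasible solution of the original instance whose objective is larger by at most $H(J(V))$.*

*Proof.* Give every copy of $w$ the label of $w$. This preserves the loss, and $I(U;W,J)\ge I(U;W)$. So $T'\le T$.

Conversely, given a solution $U'$ of the split instance, put $Z=(U',J)$. Keep the labels on $\mathcal V$, and give $w$ the label of $(w,J)$. The loss is unchanged, and the chain rule gives
$$\mathcal O(Z)=I(U';V)-I(U';W,J)+H(J|W).$$
Now apply (F1). ∎

The next lemma is proved in Appendix C. Its point is that only encoder vertices are deleted.

**Lemma 4.** *For each graph $\mathsf H$ there is an integer $r$ with the following property. Given an $\mathsf H$-minor-free $G$ and $k\ge2$, one can compute in polynomial time sets $\mathcal D_1,\dots,\mathcal D_k\subseteq\mathcal V$ such that each vertex lies in at most $r$ of them and each $G-\mathcal D_j$ has treewidth at most $rk$.*

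*Proof of Theorem 1 iii).* Take $k\ge2r$, and number the sets so that $p(\mathcal D_1)\le r/k$. Let $J(v)$ be the least $j$ with $v\notin\mathcal D_j$. Then $J\le r+1$ and $\mathbb P[J\ne1]\le r/k$. Hence $H(J)\le\epsilon/2$ for some $k=O_{\mathsf H}(\epsilon^{-1}\log\epsilon^{-1})$.

The graph of the split instance is a disjoint union of subgraphs of the graphs $G-\mathcal D_j$. So its treewidth is at most $rk$. Solve it within $\epsilon/2$ by part ii), and apply Lemma 3. ∎

## V. Hardness

### A. One Construction for Sources and Channels

A distortion measure can favor certain posterior distributions, and a channel can permit certain output distributions. The following object describes both.

**Definition 2.** A *list system* is a bipartite graph without isolated vertices, whose sides are called *active* and *passive*, with the following properties.

i) Active vertices have degree at most $4$. The neighborhood of one active vertex is never contained in that of another.

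ii) Each active vertex $i$ has a finite list of distributions on $\partial i$, all of whose probabilities are at least $1/5$.

iii) Some list entries are *marked*. Each list has an unmarked entry.

A *selection* $\gamma$ picks one entry $\gamma_i$ from each list. It is marked if some $\gamma_i$ is marked. It *realizes* a positive vector $z$ on the passive side if $\gamma_i$ is proportional to $(z_j)_{j\in\partial i}$ for every $i$.

For a distribution $\omega$ on the edges, let $\omega(i)$ be the mass of the edges at $i$. Define
$$\Delta(\omega,\gamma)=\sum_{i\text{ active}}\ \sum_{j\in\partial i}\Big|\frac{\omega(j)}{|\partial j|}-\omega(i)\gamma_i(j)\Big|.$$

Let $\mu$ be the uniform distribution on the edges, and fix $\beta\in[0,1/200]$. We build two instances whose support graph is the graph of the list system.

*Wyner-Ziv instance.* The active side is $\mathcal W$, and $(V,W)\sim\mu$. The reconstruction alphabet is the disjoint union of the lists. Extend each entry $g$ by setting $g(v)=1/40$ outside its support, and put
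$$d(v,g)=-\log g(v)+\beta\,1\{g\text{ unmarked}\},\qquad C_0=H_\mu(V|W)+\beta.$$

*Gelfand-Pinsker instance.* The active side is $\mathcal V$, and the state has law $\mu_V$. In state $v$, the input selects an entry $g$ of the list of $v$, and the output has law $g$. Entries are repeated so that all lists have equal length. Put
$$b(g,v)=D\big(g\|\mu(\cdot|v)\big)+\beta\,1\{g\text{ unmarked}\},\qquad C_0=\beta.$$

In either case, define
$$\Psi=\min_L\,\big(T(L)+L\big)-C_0.$$
The next two lemmas are proved in Appendix D.

**Lemma 5.** *The following hold for both instances.*

i) *Let $(z,\gamma)$ be a random pair with finitely many values, such that $\gamma$ realizes $z$ and $\mathbb Ez=\mathbf 1$. Then*
$$\Psi\le-\beta\,\mathbb E\sum_{i:\ \gamma_i\text{ marked}}\ \sum_{j\in\partial i}\mu(ij)z_j.$$

ii) *We have*
$$\Psi\ge\min_{\omega,\gamma}\Big(\frac{\Delta(\omega,\gamma)^2}{40}-\beta\,1\{\gamma\text{ marked}\}\Big).$$

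**Lemma 6.** *Given the lists and $\beta$ to $O(\log(n/\epsilon))$ bits, one can compute $\Psi$ within $\epsilon$ by evaluating a rational instance of the same type on the same graph. It suffices to make either $O(1/\epsilon)$ evaluations of accuracy $\epsilon/4$, or $O(\log(n/\epsilon))$ evaluations of accuracy $(\epsilon/n)^{O(1)}$.*

### B. Encoding Cliques and Colorings

**Definition 3.** A *difference system* on a connected graph assigns to each edge $ij$ a finite set $A_{ij}=-A_{ji}$ of integers containing $0$. It is *solvable* if some nonconstant integer function $t$ on the vertices satisfies $t_j-t_i\in A_{ij}$ on every edge.

Let $\Gamma_k$ be the square grid on $\{0,\dots,k\}^2$, with the diagonals from $(i-1,j-1)$ to $(i,j)$ added. It is planar and has $q_k=3k^2+2k$ edges. The following three lemmas are proved in Appendix E.

**Lemma 7.** *Given a graph $G_0$ on $m$ vertices and $2\le k\le m$, one can construct in polynomial time*

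i) *a difference system on the cycle of length $q_k$, with numbers of $O(k^2\log m)$ bits;*

ii) *a difference system on $\Gamma_k$, with numbers of absolute value at most $(m+1)^2$.*

*Each system is solvable if and only if $G_0$ has a $k$-clique. All sets have at most $m^2+1$ elements.*

**Lemma 8.** *Let $G$ be a connected bipartite graph on $n$ vertices, with all degrees $2$ or $3$ and no 4-cycle. Take a difference system on $G$ with numbers of absolute value at most $a$, where $a\ge1$. For either choice of active side, there are a list system on $G$ and a value of $\beta$ such that*

- *$\Psi\le-(na)^{-c}$ if the system is solvable, where $c$ is an absolute constant;*
- *$\Psi\ge0$ otherwise.*

*They can be computed to $b$ bits in time polynomial in the input length and $b$.*

**Lemma 9.** *There is an absolute constant $\epsilon_0>0$ such that, for rational list systems with $\beta=0$, it is NP-hard to distinguish $\Psi\le0$ from $\Psi\ge\epsilon_0$. This holds for both instances.*

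### C. Proofs of Theorems 2 and 3 and Corollary 1

We use the excluded grid theorem [27]: each planar graph is a minor of every graph of sufficiently large treewidth. If the planar graph has maximum degree $3$, it occurs as a subdivided subgraph. Together with Theorem 1, this gives all the "if" statements.

For the converses, we first transfer difference systems from minors. Let $\Gamma$ be a cycle or $\Gamma_k$, and suppose it is a minor of a host graph. Keep a spanning tree of each contracted set, and one host edge for each edge of $\Gamma$. Repeatedly delete vertices of degree one. The resulting subgraph $G$ is connected and has minimum degree at least $2$. Giving its tree edges the set $\{0\}$ transfers a difference system from $\Gamma$ to $G$ and preserves solvability.

We use two kinds of bipartite hosts.

- For Lemma 7 i), the host is an even cycle of length at least $q_k$.
- For Lemma 7 ii), the host is a subdivision of an $O(k)\times O(k)$ wall, that is, a rectangular piece of the hexagonal lattice.

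The second host has $\Gamma_k$ as a minor. Indeed, a wall contracts to a square grid of comparable size. Contracting the pairs $\{(2i-j,j),(2i-j+1,j)\}$ in a square grid gives $\Gamma_k$.

Both hosts have maximum degree at most $3$ and no 4-cycle. By Lemmas 6 to 8, we can decide $k$-Clique with polynomially many evaluations on a subgraph of the host. If that subgraph has $n$ vertices, the instances have length $(nm)^{O(1)}$. The required accuracy satisfies
$$\log(1/\epsilon)=O(\log n+k^2\log m)\ \text{ for cycles},\qquad 1/\epsilon=(nm)^{O(1)}\ \text{ for walls}.\tag{5}$$

*Theorem 2.* If the circumference is unbounded, $\mathscr G$ contains a cycle host for every $k$. If the treewidth is unbounded, it contains a wall host for every $k$. Enumerate $\mathscr G$ until a host is found. The time this takes, and hence $n$, depends only on $k$. By (5), an algorithm of the stated kind would decide $k$-Clique in time $f(k)m^{O(1)}$. Since $k$-Clique is $\mathrm W[1]$-complete [28], this gives $\mathrm{FPT}=\mathrm W[1]$.

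*Theorem 3.* If $\mathscr M$ contains all cycles, or all planar graphs, use an explicit cycle or wall with $O(k^2)$ vertices. By (5), an algorithm as in i) or ii) would decide Clique in polynomial time. If $\mathscr M$ contains all graphs, apply Lemma 9 and the first option in Lemma 6.

*Corollary 1.* The wall is planar and has treewidth $O(k)$. So the excluded algorithm would decide $k$-Clique in time $f(k)m^{o(k)}$ for some computable $f$. This contradicts the exponential time hypothesis [29]. ∎

*Remark 2.* In the proof of Lemma 9, the channel has six inputs, all of equal cost. So the Gelfand-Pinsker capacity without a cost constraint is already NP-hard to approximate within some absolute constant.

## VI. Examples and Discussions

*Bounded noise on the integers.* Let $S_1$ and $S_2$ be integer valued with $|S_1-S_2|\le r$, where $r\ge1$. The support graph is typically connected, so the reduction of [1] leaves $|\hat{\mathcal Z}|^{|\mathcal S_2|}$ strategies. The bags $\{v\}\cup\{w:|w-v|\le r\}$ show that the treewidth is at most $2r+1$. Hence $R(D)$ can be computed in time $(N/\epsilon)^{O(r)}$ for every source, function and distortion measure. Already for $r=1$, the graph can be a ladder or any even cycle inside one. So the dependence on $1/\epsilon$ cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$.

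*Unit steps in the plane.* Let $S_1\in\mathbb Z^2$, and let $S_2$ be one of its four neighbors. The possible support graphs are the finite subgraphs of two disjoint square grids. Every fixed accuracy is attainable in polynomial time. Time polynomial in $N$ and $1/\epsilon$ is impossible unless $\mathrm P=\mathrm{NP}$.

The results have three limitations. First, the exponents in Theorem 1 are large, and the algorithms have not been implemented. We do not claim that they outperform [1] on small alphabets. Second, the lower bounds use specially designed distortions, so they do not address Hamming or quadratic distortion. Third, the fixed-accuracy case is classified only for minor-closed classes. Its extension to all subgraph-closed classes is left open. A related question for constraint satisfaction is discussed in [30].

## Appendix A: Proof of Lemma 1

### A. Normalization

Put
$$m_{vw}(a)=\min_bc_{vw}(a,b),\qquad m_v(a)=\sum_{w\in\partial v}m_{vw}(a),\qquad m_v=\min_am_v(a).$$
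A label $a$ with $m_v(a)=\infty$ is never used when $V=v$, and the label of $v$ is irrelevant otherwise. By (F1), we may discard such labels. Replace $c_{vw}(a,b)$ by
$$c_{vw}(a,b)-m_{vw}(a)+\frac{m_v(a)-m_v}{|\partial v|}\ \ge0.$$
This lowers $\tilde l(v,u)$ by $m_v$, so we lower $L$ by $L_{min}$. Each $v$ now has a known strategy $u^v$ with $\tilde l(v,u^v)=0$.

If $L>0$, divide all losses by $L$. If $L=0$, replace all positive losses by $\infty$. In both cases we may take $L=1$. Write $T=T(1)$.

Choose a rational $\delta$ equal to $(\epsilon/n)^2$ times a sufficiently small constant, up to a factor of two. Put
$$\Lambda=1+3n/\delta,\qquad K=\lceil2n\Lambda/\delta^2\rceil,\qquad\eta=1/K.$$
Let $\bar l\le n/\delta$ be the loss given by the truncated tables $\min(c_{vw},1/\delta)$. In this appendix, $\ell$ and $F$ are defined using $\bar l$.

### B. Testing a Threshold

We use the central-cut ellipsoid method [12, Theorem 3.2.1] in the following form. We are given a box, a volume threshold, and a routine that either accepts a rational point or returns a linear inequality violated by it. The method either finds an accepted point, or stops when the part of the box satisfying all returned inequalities has volume below the threshold. The number and bit lengths of its queries are polynomial in the descriptions of the box and the threshold.

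Fix a rational $\tau\in[-n,n]$. Use the box $Y=[-\Lambda,\Lambda]^n\times[0,\Lambda]$ and the threshold $(\delta/5n)^{n+1}$. At a point $(\lambda,s)$, the routine first checks membership in $Y$ and the inequality $\sum_i\lambda_i-s\ge\tau$. If both hold, it calls the pricing problem.

If pricing makes its assertion, the routine accepts. If pricing returns $(z,u)$, choose a rational $e\in[\Phi(z,u),\Phi(z,u)+K^{-3}/2]$ and return the violated inequality
$$\langle\lambda,z\rangle\le e+s\,\ell(z,u).\tag{6}$$

**Case 1: a point is accepted.** We show that $T\ge\tau-\delta$.

Take an optimal test channel. Let $x^u$ be the vector with coordinates $p(u|v)$ and $p(u|w)$, where $p(\cdot|w)$ is an arbitrary distribution if $w$ has probability zero. Extend $\Phi$ to nonnegative vectors by the usual conventions. Then
$$\sum_ux^u=\mathbf 1,\qquad\sum_u\Phi(x^u,u)=T,\qquad\sum_u\ell(x^u,u)\le1.$$
The numbers $\theta_u=\|x^u\|_1/n$ form a distribution. For $\theta_u>0$, put
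$$z^u=(1-\eta)x^u/\theta_u+\eta\mathbf 1\in[1/K,K]^n.$$
The function $\Phi(\cdot,u)$ is convex and homogeneous, and it vanishes at $\mathbf 1$. Therefore
$$\sum_u\theta_uz^u=\mathbf 1,\qquad\sum_u\theta_u\Phi(z^u,u)\le T+\eta n,\qquad\sum_u\theta_u\ell(z^u,u)\le1+\eta n/\delta.$$
Averaging the assertion $F(z^u,u)\ge-\eta$ gives
$$T\ge\sum_i\lambda_i-s-\eta(1+n+\Lambda n/\delta)\ge\tau-\delta.$$

**Case 2: no point is accepted.** We construct a feasible solution with objective at most $\tau+\epsilon/2$.

Index the returned inequalities (6) by $k$, with data $z^k,u^k,e_k,\ell_k$. Since $x\log(x/y)\ge-y$, we have $e_k\ge-\|z^k\|_1$. So the unit cube $Y_0=[-2,-1]^n\times[0,1]$ satisfies all of them. On this cube, $\sum_i\lambda_i-s\ge-3n$.

Suppose some $y\in Y$ satisfied all inequalities (6) and had $\sum_i\lambda_i-s\ge\tau+\delta$. With $\kappa=\delta/5n$, the cube $(1-\kappa)y+\kappa Y_0$ would satisfy every returned inequality. This contradicts the volume bound.

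By linear programming duality, we can therefore compute rational $\theta_k\ge0$ with
$$\sum_k\theta_ke_k+\Lambda R\le\tau+\delta,$$
where
$$\bar z=\sum_k\theta_kz^k,\qquad R=\|\bar z-\mathbf 1\|_1+\max\Big(0,\sum_k\theta_k\ell_k-1\Big).$$
Since $\sum_k\theta_ke_k\ge-n-R$, we get $(\Lambda-1)R\le3n$. Thus $R\le\delta$.

Put $S=\sum_vp(v)\bar z_v\in[1-\delta,1+\delta]$. Consider the law
$$m(v,k)=p(v)\theta_kz^k_v/S$$
of $(V,Z)$, with strategy $u^k$ when $Z=k$. Under it, $Z$ has conditional law $\theta_kz_v^k/\bar z_v$ given $V=v$. Bound $H(Z|W)$ by the cross entropy with $\theta_kz^k_w/\bar z_w$. This gives
$$\mathcal O(Z)=H(Z|W)-H(Z|V)\le\frac{\tau+\delta}{S}+\log\frac{1+\delta}{1-\delta}\le\tau+O(n\delta).$$

It remains to restore the marginal $p$ and the true losses. Put $m'(v,k)=Sm(v,k)/(1+\delta)$ if $\bar l(v,u^k)<1/\delta$, and $m'(v,k)=0$ otherwise. Then $m'\le m$ and $\sum_km'(v,k)\le p(v)$. No loss is truncated on the support of $m'$, so its total true loss is at most $1$. By Markov's inequality, its mass is at least $S/(1+\delta)-\delta\ge1-3\delta$.

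For each $v$, put the missing mass on a new value of $Z$ with strategy $u^v$. The result is a feasible scheme within total variation $3\delta$ of $m$. By (F1) and (F2), it yields a solution with objective at most
$$\tau+O\big(n\delta+\delta\log(n/\delta)\big)\le\tau+\epsilon/2.$$

### C. Bisection

The conclusion of Case 1 holds for $\tau=-n$. The conclusion of Case 2 holds for $\tau=n$, by taking $U=u^V$. Bisect, keeping these conclusions at the two endpoints, until the interval has length at most $\delta$. The last solution found has objective at most $T+2\delta+\epsilon/2\le T+\epsilon$. ∎

## Appendix B: Proof of Lemma 2

Notation in this appendix is local. Polynomials are given by their full lists of coefficients. When the total number of variables is fixed, the following tasks take polynomial time [31]:

- eliminating the quantifiers from a formula over the reals;
- listing the sign vectors realized by a family of polynomials;
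- approximating a point of a nonempty semialgebraic set to a given number of bits.

A *piecewise rational function* is given by a partition into sets defined by quantifier-free formulas. On each set it is a quotient of integer polynomials whose denominator does not vanish there.

The degree of a sum of many algebraic functions can be exponential, whereas degrees of rational functions only add. We therefore use the following approximation step. For related parametrizations with polylogarithmic dependence on the error, see [32], [33].

### A. Rational Approximation

**Lemma 10.** *Fix $d$. Given a quantifier-free formula for the graph of a function $g:[0,1]^d\to[0,1]$, one can compute a piecewise rational $\tilde g$ with $|\tilde g-g|\le2^{-b}$, in time polynomial in the input length and $b$.*

*Proof.* Put $\epsilon=2^{-b-1}$. It suffices to list rational functions so that, at each $x$, one of them is defined and within $2\epsilon$ of $g(x)$. Quantifier elimination then describes where each function is the first with this property.

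We fix $x$ and construct a suitable function. At the end we enumerate all choices made.

*Step 1: a well-conditioned root.* Some polynomial $P$ in the formula satisfies $P(x,g(x))=0$ and $P(x,\cdot)\not\equiv0$. Otherwise the formula would hold at $(x,y)$ for all $y$ near $g(x)$.

Let $D\ge1$ be the degree of $P(x,\cdot)$. Delete the higher powers of $y$ from $P$, and divide by the coefficient that has the largest absolute value at $x$. Call the result $Q_0(y)$. Its coefficients are rational functions of $x$.

Let $I=[g(x),g(x)+\epsilon]\subset[0,2]$. Lagrange interpolation at $D+1$ equally spaced points gives
$$\max_I|Q_0|\ge\mu:=\frac{(\epsilon/3D)^D}{D+1}.$$
So, for one choice of sign, $Q_0$ takes on $I$ all the values $\pm i\mu/D$ with $0\le i\le D$.

The set $\{y\in I:|Q_0'(y)|\le\mu/2D\}$ consists of at most $D$ intervals. On each of them, $Q_0$ takes at most one of these values. Hence, for one such value $\xi$, the polynomial $Q=Q_0-\xi$ has a root $y_1\in I$ with $|Q'(y_1)|>\mu/2D$. Let $y_2,\dots,y_D$ be its other complex roots, with multiplicity.

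*Step 2: separating the roots.* This step is a quantitative form of Thom's lemma. For $1\le k\le D$, put
$$d_k=Q^{(k)}(y_1),\qquad\nu=\frac{\mu}{2D\cdot18^D},\qquad w_k=\max(|d_k|,\nu).$$
We claim that each root $y\ne y_1$ with $|y|\le16$ satisfies
$$|Q^{(k)}(y)-d_k|\ge w_k/2\quad\text{for some }k.\tag{7}$$

Let $f(t)=Q(y_1+t(y-y_1))$. For $j\ge1$, the Euler-Maclaurin formula for polynomials gives
$$f^{(j)}(0)=\sum_{l\ge0}\frac{B_l}{l!}\Big(f^{(j-1+l)}(1)-f^{(j-1+l)}(0)\Big).$$
The Bernoulli numbers satisfy $\sum_l|B_l|/l!<2$, and $f(1)=f(0)$. So, with $r=|y-y_1|\le18$, some $k\in\{1,\dots,D\}$ satisfies
$$r^k|Q^{(k)}(y)-d_k|\ge\tfrac12\max_{j\ge1}r^j|d_j|.$$
Taking $j=k$ and $j=1$ proves (7).

Let $s_k$ be the power of two in $[w_k,2w_k)$, and let $c_k$ be a multiple of $s_k/32$ nearest to $d_k$. Define
$$\phi_0(y)=y/16,\qquad\phi_k(y)=8\big(Q^{(k)}(y)-c_k\big)/s_k.$$
Then $|\phi_k(y_1)|\le1/8$ for all $k$. By (7), for $j>1$,
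$$A_j:=\max_k|\phi_k(y_j)|\ge\max(1,|y_j|/16).$$

*Step 3: a symmetric formula for the root.* Put $C=(D+1)(D^2+2)^D$. Let $m$ be the least positive integer with $36DC^28^{-m}\le\epsilon$. For $\theta\in\{1,\dots,D^2+1\}$, consider
$$\sigma(y)=\sum_{k=0}^D\theta^k\phi_k(y)^m.$$
We always have $|\sigma(y_1)|\le C8^{-m}$. For each $j>1$, Lagrange interpolation in $\theta$ shows that at most $D$ values of $\theta$ give $|\sigma(y_j)|<A_j^m/C$. Choose a value that avoids this for every $j>1$.

Then $\omega_j=\sigma(y_1)/\sigma(y_j)$ satisfies $|\omega_j|\le C^28^{-m}/A_j$. Let $X$ be the companion matrix of $Q$, and let $\operatorname{adj}$ denote the adjugate. Triangularizing $X$ gives
$$R:=\frac{\operatorname{tr}\big(X\operatorname{adj}\sigma(X)\big)}{\operatorname{tr}\big(\operatorname{adj}\sigma(X)\big)}=\frac{y_1+\sum_{j>1}y_j\omega_j}{1+\sum_{j>1}\omega_j},$$
and both denominators are nonzero. Since $|y_j-y_1|\le18A_j$, we have $|R-y_1|\le\epsilon$. Hence $|R-g(x)|\le2\epsilon$.

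Once the choices are fixed, $R$ is a rational function of $x$ of polynomial degree and bit length. The only denominators to be cleared from the traces are powers of two coefficients of $P$, both nonzero at $x$. Since $d$ is fixed, $R$ can be computed in polynomial time.

*Step 4: enumeration.* There are polynomially many choices of $P$, $D$, the normalizing coefficient, $\xi$ and $\theta$. Since $\nu\le w_k\le(D+1)!\,2^D$, each pair $(s_k,c_k)$ has polynomially many possible values.

The entire tuple $(s_k,c_k)_k$ is determined by comparing each $Q^{(k)}(y_1)$ with polynomially many rational thresholds. It is thus determined by a sign vector of polynomially many polynomials at the point $(x,y_1)\in\mathbb R^{d+1}$. These sign vectors can be listed in polynomial time. This produces the required list. ∎

### B. Dynamic Programming

Let the graph have $n$ vertices, and take a depth-first search forest. It has at most $h$ levels, and each edge joins a vertex to one of its ancestors.

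For a vertex $i$, let $x$ and $\alpha$ be the variables and labels of its proper ancestors. Let $g_{i,\alpha}(x)$ be the minimum of the sum of all terms that involve the subtree of $i$. Then
$$g_{i,\alpha}(x)=\min_{a,t}S_{i,\alpha,a}(x,t),$$
where
$$S_{i,\alpha,a}(x,t)=f_i+\sum_{j\text{ an adjacent ancestor}}f_{ij}+\sum_{c\text{ a child of }i}g_{c,(\alpha,a)}(x,t).$$
There are polynomially many triples $(i,\alpha,a)$. All these functions, and their Lipschitz constants, are bounded by a computable number of polynomial bit length.

Put $\xi=2^{-b}/(10n^2)$. Suppose that piecewise rational approximations $\tilde g_c$ are known for the children, and substitute them to obtain $\tilde S$. On each realized sign vector of the polynomials describing the pieces, $\tilde S$ is a single rational function of polynomial size. So $\tilde S$ is piecewise rational and computable in polynomial time.

The graph of $\min_a\inf_t\tilde S$ is defined by a formula with a bounded number of variables. Eliminate its quantifiers, rescale the range to $[0,1]$, and apply Lemma 10. This gives $\tilde g_{i,\alpha}$ within $\xi$ of $\min_a\inf_t\tilde S$. Each level increases the description size polynomially, and there are at most $h$ levels. By induction, all errors $|\tilde g-g|$ and $|\tilde S-S|$ are at most $n\xi$.

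Now proceed from the roots downward. Given the values $(x,\alpha)$ chosen above $i$, the set of $(a,t)$ with $\tilde S\le\tilde g_{i,\alpha}(x)+2\xi$ is nonempty. Approximate one of its points closely enough that $S$ changes by at most $\xi$. At the resulting rational point, $S-g_{i,\alpha}(x)\le(2n+3)\xi$.

The sum of these differences over all vertices telescopes to $f(t,u)-\min f$. It is at most $n(2n+3)\xi\le2^{-b}$. ∎

## Appendix C: Proof of Lemma 4

We use two results on $\mathsf H$-minor-free graphs. First, such a graph on $m$ vertices has at most $dm$ edges, where $d$ depends only on $\mathsf H$ [34]. Second, its vertices can be partitioned in polynomial time into $X_1,\dots,X_k$ so that deleting any one part leaves treewidth $O_{\mathsf H}(k)$ [20].

By repeatedly removing a vertex of minimum degree, orient $G$ with out-degrees at most $2d$. Define a graph $G'$ on $\mathcal V$ by joining $v$ and $v'$ if both are out-neighbors of some $w$. Fix one such $w$ as the *witness* of this edge.

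Each $w$ witnesses at most $4d^2$ edges. For $A\subseteq\mathcal V$, edges of $G'[A]$ with distinct witnesses form a minor of $G$ on $A$. Hence $G'[A]$ has at most $4d^3|A|$ edges. So $G'$ can be oriented with out-degrees at most $8d^3$.

Let $R(v)$ consist of $v$, its out-neighbors in $G$, and the witnesses of its outgoing edges in $G'$. Put
$$\mathcal D_j=\{v\in\mathcal V:R(v)\cap X_j\ne\emptyset\}.$$
Each $v$ lies in at most $1+2d+8d^3$ of these sets.

Take a tree decomposition of $G-X_j-\mathcal D_j$ of width $O_{\mathsf H}(k)$. Whenever a bag contains $w\in\mathcal W$, add to it the out-neighbors of $w$ outside $\mathcal D_j$. Each added vertex already shared some bag with $w$, so the result is still a tree decomposition. Its width is $O_{\mathsf H}(k)$.

The vertices of $G-\mathcal D_j$ not yet covered are those $w\in X_j\cap\mathcal W$. By the definition of $\mathcal D_j$, all remaining neighbors of such a $w$ are out-neighbors of $w$. Any two of them are adjacent in $G'$, and their witness lies outside $X_j$. So any two of them share a bag.

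Pairwise intersecting subtrees of a tree have a common node. Hence one bag contains all remaining neighbors of $w$. Attach to it a new bag consisting of $w$ and these neighbors. Doing so for each such $w$ gives a tree decomposition of $G-\mathcal D_j$ of width $O_{\mathsf H}(k)$. ∎

## Appendix D: Proofs of Lemmas 5 and 6

### A. Proof of Lemma 5

For a scheme $Z$, let $g$ be the list entry actually used as the reconstruction or input. Let $\chi$ indicate that $g$ is marked. By (F1), $\Psi$ is the minimum over schemes of $\mathcal O(Z)+\mathbb E\tilde l-C_0$.

In the Wyner-Ziv instance, $\mathcal O(Z)=H(V|W)-H(V|W,Z)$. So the quantity minimized is
$$\mathbb E\Big[\log\frac{p(V|W,Z)}{g(V)}-\beta\chi\Big].\tag{8}$$
In the Gelfand-Pinsker instance, $g(W)=p(W|V,Z)$. By Bayes' rule, the quantity minimized is
$$D(p_W\|\mu_W)+\mathbb E\Big[\log\frac{p(V|W,Z)}{\mu(V|W)}-\beta\chi\Big].\tag{9}$$

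*Part i).* Let $\theta$ be the law of $(z,\gamma)$. Define a joint law of $Z$ and an edge $ij$, with $j$ passive, by
$$\mathbb P[Z=(z,\gamma),\ ij]=\theta(z,\gamma)\,\mu(ij)\,z_j.$$
The edge has marginal $\mu$, because $\mathbb Ez=\mathbf 1$. Given $Z$ and the passive endpoint, the edge is uniform among those at that endpoint. Given $Z$ and the active endpoint $i$, it has law $\gamma_i$.

So this law, with strategy $\gamma$, is a valid scheme for either instance. All logarithms and divergences in (8) and (9) vanish. The remaining term is the stated bound.

*Part ii).* Discard the nonnegative divergence in (9), and condition on a value of $Z$. Let $\omega$ be the conditional law of the edge.

In the Gelfand-Pinsker instance, the inputs form a selection $\gamma$, and $\omega(vw)=\omega(v)\gamma_v(w)$. Therefore
$$\Delta(\omega,\gamma)=\sum_w\omega(w)\,\|\omega(\cdot|w)-\mu(\cdot|w)\|_1.$$
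The inequalities of Pinsker and Jensen give the bound.

In the Wyner-Ziv instance, let $g_w$ be the reconstruction at $w$. Put $\gamma_w=g_w$ if $g_w$ belongs to the list of $w$. Otherwise let $\gamma_w$ be an unmarked entry of that list. Since $\omega(vw)=\omega(v)/|\partial v|$,
$$\Delta(\omega,\gamma)=\sum_w\omega(w)\Delta_w,\qquad\Delta_w=\|\omega(\cdot|w)-\gamma_w\|_1\le2.$$
We claim that, given also $W=w$, the expectation in (8) is at least
$$\Delta_w^2/40-\beta\,1\{\gamma_w\text{ marked}\}.$$

If $g_w$ belongs to the list of $w$, this follows from Pinsker's inequality. Otherwise it belongs to the list of some $w'$ with $\partial w'\not\subseteq\partial w$. Then $\sum_{v\in\partial w}g_w(v)\le4/5+4/40=9/10$. By the log-sum inequality, the expectation is at least
$$\log(10/9)-\beta\ge1/10\ge\Delta_w^2/40.$$
This proves the claim. Jensen's inequality completes the proof. ∎

### B. Proof of Lemma 6

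Round the channel and the distortion or cost to $O(\log(n/\epsilon))$ bits, keeping the support. By (F2), this changes $\min_L(T(L)+L)$ by at most $\epsilon/8$. Compute $C_0$ within $\epsilon/8$. All distortions and costs are below $4$, so we may restrict $L$ to $[L_{min},5]$.

For the first option, evaluate $T$ on a grid of step $\epsilon/4$. Since $T$ is non-increasing, restricting to the grid raises the minimum by at most $\epsilon/4$.

For the second option, restrict to $L\ge L_{min}+\epsilon/4$, at the same cost. On this range, the convex function $T(L)+L$ has Lipschitz constant $O(\epsilon^{-1}\log n)$.

Apply ternary search with evaluations of accuracy $\epsilon'$. By convexity, each discarded third raises the minimum over the remaining interval by at most $2\epsilon'$. After $O(\log(n/\epsilon))$ steps, the function varies by at most $\epsilon/8$ on that interval. So $\epsilon'=(\epsilon/n)^{O(1)}$ suffices. ∎

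## Appendix E: Proofs of Lemmas 7, 8 and 9

### A. Proof of Lemma 7

*Part ii).* Let $G_0$ have vertices $1,\dots,m$, and put $M=m+1$. Let $\mathcal R_{ij}\subseteq\{1,\dots,m\}^2$ be equality if $i=j$, and adjacency in $G_0$ otherwise. Direct the edges of $\Gamma_k$ toward increasing coordinates, and assign:

- the set $\{0,\dots,m\}$ to each horizontal edge;
- the set $\{0,M,\dots,mM\}$ to each vertical edge;
- the set $\{0\}\cup\{x+My:(x,y)\in\mathcal R_{ij}\}$ to the diagonal ending at $(i,j)$.

Base-$M$ expansions are unique. So in any solution, opposite sides of each unit square carry equal differences. The horizontal differences in column $i$ thus have a common value $x_i$, and the vertical differences in row $j$ have a common value $My_j$.

For each $(i,j)$, the diagonal requires $x_i=y_j=0$ or $(x_i,y_j)\in\mathcal R_{ij}$. If one of these numbers is nonzero, then all are. In that case $x_i=y_i$ for all $i$, and $x_1,\dots,x_k$ form a clique. Conversely, a clique gives a nonconstant solution.

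*Part i).* Write $A_e$ for the sets just constructed. Values $\sigma_e\in A_e$ are the differences of a function $t$ exactly when
$$\sum_e\chi_l(e)\sigma_e=0,\qquad l=1,\dots,2k^2.\tag{10}$$
Here $\chi_l(e)\in\{0,\pm1\}$ is the signed incidence of $e$ in the $l$-th fundamental cycle of a fixed spanning tree.

Put $B=2q_kM^2+1$ and $w_e=\sum_l\chi_l(e)B^l$. The graph $\Gamma_k$ has no bridge, so $w_e\ne0$. Each sum in (10) has absolute value below $B/2$. Hence (10) is equivalent to the single equation $\sum_ew_e\sigma_e=0$.

Assign the sets $w_eA_e$ to the $q_k$ edges of a directed cycle. This system is solvable exactly when (10) has a nonzero solution with $\sigma_e\in A_e$. ∎

### B. Proof of Lemma 8

Put
$$\kappa=\frac1{100na},\qquad\xi=\frac{\kappa}{10n},\qquad\Delta_0=\frac{\kappa}{10n^2},\qquad\beta=\frac{\Delta_0^2}{40}.$$
The list of an active vertex $i$ consists of the normalizations of the following vectors $(\zeta_{ij})_{j\in\partial i}$.

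- All vectors $\zeta_{ij}=e^{\kappa\sigma_{ij}}$ with $\sigma_{ij}\in A_{ij}$. Such an entry is marked unless every $\sigma_{ij}$ is zero.
- All vectors with $\zeta_{ij}\in\{1-\xi,1+\xi\}$. These entries are unmarked, and for them we set $\sigma_{ij}=0$.

In both cases, $|\log\zeta_{ij}|\le1/(100n)$ and $|\log\zeta_{ij}-\kappa\sigma_{ij}|\le2\xi$. The assumptions on $G$ make this a list system. Note that $|E(G)|\le2n$.

*The solvable case.* Shift a nonconstant solution $t$ so that it vanishes somewhere. The vector $z^*_j=e^{\kappa t_j}$ has coordinates in $[1/2,3/2]$. It is realized by the marked selection with $\sigma_{ij}=t_j-t_i$.

The vector $z'=(\mathbf 1-\xi z^*)/(1-\xi)$ has coordinates in $[1-\xi,1+\xi]$. So it is a mixture of vectors with coordinates $1\pm\xi$, all of which are realized. Thus $\mathbf 1$ is a mixture of realized vectors in which $z^*$ has weight $\xi$. Lemma 5 i) gives $\Psi\le-\beta\xi/(4n)$.

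*The unsolvable case.* By Lemma 5 ii), it suffices to show that $\Delta(\omega,\gamma)\ge\Delta_0$ for every $\omega$ and every marked $\gamma$. Suppose this fails.

Put $x_j=\omega(j)/|\partial j|$ for passive $j$, and $x_i=\omega(i)/\sum_j\zeta_{ij}$ for active $i$. Then $|x_j-x_i\zeta_{ij}|<\Delta_0$ on every edge.

Some passive vertex has $x_j\ge1/(2n)$. If one endpoint of an edge has value $x$, the other has value at least $e^{-1/(100n)}x-2\Delta_0$. Since $G$ is connected, every value is at least
$$\frac{e^{-1/100}}{2n}-2n\Delta_0\ge\frac{0.49}{n}.$$
So $x_j$ and $x_i\zeta_{ij}$ both exceed $1/(3n)$ on every edge. It follows that
$$|\log x_j-\log x_i-\kappa\sigma_{ij}|\le3n\Delta_0+2\xi=\frac{\kappa}{2n}.$$

Sum this around any cycle. The signed sum of the integers $\sigma_{ij}$ has absolute value at most $1/2$, so it is zero. Hence $\sigma_{ij}=t_j-t_i$ for some integer function $t$. This function is nonconstant because $\gamma$ is marked, which contradicts unsolvability. ∎

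### C. Proof of Lemma 9

By [35], there is an $\alpha\in(0,1)$ for which the following problem is NP-hard. Given a graph $G_0$, distinguish the case that it is 3-colorable from the case that every 3-coloring leaves at least a fraction $\alpha$ of the edges monochromatic. We may assume that $G_0$ has no isolated vertices. Let it have $m$ edges.

The passive side contains the vertices of $G_0$, a hub $o$, and one private vertex for each edge of $G_0$. For each edge $jj'$, create an active vertex $i$ adjacent to $o$, $j$, $j'$ and the private vertex of that edge.

The list of $i$ has six entries $\zeta_{i\cdot}/4$. In each, $\zeta_{io}=1$, and the other three coordinates are a permutation of $(0.9,1,1.1)$. No entry is marked.

*The colorable case.* Color $G_0$ properly with the colors $0.9$, $1$ and $1.1$. Give each private vertex the color missing from its edge, and put $z_o=1$. This vector is realized, and so are the two obtained by shifting the colors cyclically. Their mean is $\mathbf 1$, so $\Psi\le0$ by Lemma 5 i).

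*The other case.* Fix $\omega$ and $\gamma$, and write $\Delta=\Delta(\omega,\gamma)$. Put $x_j=\omega(j)/|\partial j|$ for passive $j$, and $x_i=\omega(i)/4$ for active $i$. We have $\sum_ix_i=1/4$ and $\sum_i|x_o-x_i|\le\Delta$. Hence $mx_o\ge1/4-\Delta$.

Give each vertex $j$ of $G_0$ a color $c\in\{0.9,1,1.1\}$ that minimizes $|x_j-cx_o|$. Consider a monochromatic edge, with active vertex $i$. One of its endpoints $j$ has a color different from $\zeta_{ij}$. For this endpoint,
$$0.05\,x_o\le|x_j-\zeta_{ij}x_o|\le|x_j-\zeta_{ij}x_i|+1.1\,|x_i-x_o|.$$
Summing over at least $\alpha m$ monochromatic edges gives
$$0.05\,\alpha\,(1/4-\Delta)\le1.1\,\Delta.$$
Therefore $\Delta\ge\alpha/100$. By Lemma 5 ii), $\Psi\ge\epsilon_0:=\alpha^2/400000$. ∎
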